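# The breakdown dimension of bidirectional discrimination

Claude

*Autonomous unpublished manuscript*

## Summary

A classifier built from two hyperplanes in $d$ dimensions has about $2d$ parameters, but fitting it is a nonconvex problem. We determine how much of this parsimony can be realized in polynomial time. The data consist of a two-dimensional signal, whose distribution is arbitrary apart from size bounds, embedded in Gaussian noise. The classes are separated with a margin of order $d^{-b}$. For the product rule of bidirectional discrimination, the critical sample size is $d^\alpha$ with $\alpha=\min\{1+4b,\,4(1+b)/3,\,2\}$. For an intersection of two half-spaces, $\alpha=\min[3/2+b,\,\max\{(8+2b)/5,\,1+2b\},\,2]$. Above these exponents, a polynomial-time procedure has error rate tending to zero. Below them, no low-degree polynomial can distinguish the data from noise with random labels, although order $d$ observations suffice when computation is unrestricted.

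*Some key words*: Asymptotics; Classification; Computational complexity; High-dimensional data; Intersection of half-spaces; Low-degree polynomial; Margin.

## 1. Introduction

Two affine functions $f_1,f_2$ can be combined into a classifier in essentially two ways. Up to sign changes, a rule that depends on both of their signs is either the *product rule* $\mathrm{sign}(f_1f_2)$ or the *wedge rule* $\mathrm{sign}\{\min(f_1,f_2)\}$. Huang et al. (2012) introduced bidirectional discrimination, which fits the product rule, for classes made up of subclusters. They argued that having $2d$ rather than about $d^2/2$ parameters should let it tolerate more noise variables than the quadratic kernel method. They observed this in simulations and asked for an explicit study of when breakdown occurs.

If computation is free, the parameter count is a sound guide. Both families have Vapnik–Chervonenkis dimension $O(d)$, so $O(d)$ observations give any fixed accuracy (Blumer et al., 1989). The substantive question is whether a computable procedure can do as well, whatever the subcluster structure.

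We study this question in the setting of their simulations, where two dimensions carry the signal and the others are standard normal noise. The answer depends on the margin $\mu\asymp d^{-b}$, through the exponents in Table 1.

Table 1. *Exponent $\alpha$ of the critical sample size $d^\alpha$*

| Range of $b$ | Product rule | Wedge rule |
|---|---|---|
| $[0,1/8]$ | $1+4b$ | $3/2+b$ |
| $[1/8,1/6]$ | $4(1+b)/3$ | $3/2+b$ |
| $[1/6,3/8]$ | $4(1+b)/3$ | $(8+2b)/5$ |
| $[3/8,1/2]$ | $4(1+b)/3$ | $1+2b$ |
| $[1/2,\infty)$ | $2$ | $2$ |

For the product rule, earlier work treats particular distributions, such as four symmetric Gaussian clusters or the uniform distribution on the cube. There, neural networks succeed with nearly linear sample size and outperform kernels (Refinetti et al., 2021; Glasgow, 2023). For the wedge rule, the closest result is that of Diakonikolas et al. (2025b). They allow any noise independent of the signal, show that moments of order three are informative, and obtain a guarantee polynomial in $d$ and the inverse margin. For Gaussian noise we identify the polynomial, with matching upper and low-degree lower bounds.

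Our procedure enlarges a subspace using weighted moments. This strategy is used for multi-index models with wholly Gaussian covariates by Diakonikolas et al. (2025a) and Damian et al. (2025). We also borrow tensor unfolding (Richard & Montanari, 2014) and a norm-weighted covariance matrix (Hopkins et al., 2016; Mao & Wein, 2021). Our lower bounds hide a low-dimensional distribution in noise, as in Diakonikolas et al. (2017). The barrier at $d^2$ is familiar from unlabelled problems (Davis et al., 2021; Mao & Wein, 2021).

The new ingredients are inequalities that trade off moments of orders two, three and four, and subcluster structures that attain them. In these structures, rare outlying subpopulations conceal the main ones.

The procedure is a theoretical construction, different from the alternating algorithm of Huang et al. (2012), and its running time is a polynomial of high degree. The lower bounds are unconditional for low-degree polynomials. Their extension to all polynomial-time procedures is conjectural, as explained in § 4·1. All proofs are in the Appendix.

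## 2. Two-hyperplane discrimination framework

### 2·1. *Model*

The training data are $n$ independent copies of $(x,y)\in\mathbb R^d\times\{-1,+1\}$. Fix $b\geq0$, $B\geq3$ and $0<\mu_0\leq1$, and put $\mu=\mu_0d^{-b}$.

*Assumption* 1. For an unknown two-dimensional subspace $U$, $x=t+z$, where $t\in U$ and $z$ is standard normal on $U^\perp$ and independent of $(t,y)$.

*Assumption* 2. The signal satisfies $E\|t\|^2\leq B$, and $\|t\|\leq d^{1/4}$ almost surely.

*Assumption* 3. There are functions $f_j=x^{\rm T}w_j+\beta_j$ $(j=1,2)$, with $w_j\in U$ and $\|w_j\|\leq1$, such that $|f_j|\geq\mu$ almost surely. In the product case $y=\mathrm{sign}(f_1f_2)$, and in the wedge case $y=\mathrm{sign}\{\min(f_1,f_2)\}$.

The distribution of $t$ may change with $d$ and may have any number of subclusters. Let $\alpha$ be the relevant exponent in Table 1, fix $0<\delta\leq1/2$, and set

$$\nu=d^{(1-\alpha)/2-\delta/4},\qquad \Delta=d^{1/4}\nu,\qquad \Lambda=d^{1/2}\nu,\qquad h=\mu/d^2 .$$

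We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2·2. *Candidate rules and their errors*

Given a subspace $V$, take two affine functions $k_1,k_2$ of $P_Vx$, called scores, and a number $\rho\in[-1,1]$. Put $\theta=(2+2\rho)^{1/2}$ and $p_j=1/(1+|k_j|)$. The *candidate rules* are $\mathrm{sign}(k_1k_2)$, $\mathrm{sign}\{\min(k_1,k_2)\}$ and the following three.

Rule 1 is $\mathrm{sign}(k_1k_2+\rho)$. Its errors lie in the two sets

$$\mathcal E_\pm=\{y=\pm1,\ \pm p_1p_2(k_1k_2+\rho)\leq0\}.$$

Rule 2 predicts $+1$ when $\min(k_1,k_2)\geq7/8$ and $k_1k_2\geq\tau$, where $\tau$ is either $1-\theta^2/8$ or $-\rho$. Since $\tau\leq1$, its errors lie in the following sets, with $j=1,2$:

$$\mathcal E_{1j}=\{y=1,\ k_j\leq7/8\},\qquad \mathcal E_{2j}=\{y=-1,\ k_j\geq2,\ k_{3-j}\geq7/8\},$$

$$\mathcal E_3=\{y=1,\ k\in[7/8,2]^2,\ k_1k_2\leq\tau\},\qquad \mathcal E_4=\{y=-1,\ k\in[7/8,2]^2,\ k_1k_2\geq\tau\}.$$

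Rule 3 predicts $+1$ when $\min(k_1,k_2)\geq1+\Delta$. Its errors lie in

$$\mathcal E_{5j}=\{y=1,\ k_j\leq1+\Delta\},\qquad \mathcal E_6=\{y=-1,\ k_1\geq1+\Delta,\ k_2\geq1+\Delta\}.$$

Each set is specified by a class and a few inequalities $G\leq0$. Its *soft indicator* $\omega$ is the class indicator times the product of the factors $\min\{1,(2-G/h)_+\}$. Within the class, $\omega=1$ when every $G\leq h$, and $\omega=0$ unless every $G<2h$.

The *weights* are the constant 1 and the products of a soft indicator with one of the multipliers

$$p_1p_2k_1^ik_2^j\quad(0\leq i,j\leq1),\qquad \bar k_1^i\bar k_2^j\quad(i,j\geq 0,\ i+j\leq2),$$

where $\bar k_j$ is $k_j$ truncated to $[-3,3]$. There are boundedly many weights, each at most 9 in absolute value.

### 2·3. *Iteration*

Let $Q=I-P_V$, $m=\mathrm{rank}(Q)$ and $r=Qx$. Define

$$H_1=r,\qquad H_2=rr^{\rm T}-Q,\qquad H_4=(\|r\|^2-m-4)H_2-2Q,$$

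and let $H_3$ be the $d\times d^2$ matrix with $\{i,(j,l)\}$ entry $r_ir_jr_l-r_iQ_{jl}-r_jQ_{il}-r_lQ_{ij}$. For a weight $\psi$, put $T_l(\psi)=E(\psi H_l)$. These moments vanish if $r$ is standard normal and independent of $\psi$. Let $\hat T_l$ and $\hat T_l'$ be their sample versions from two independent batches.

The procedure uses $\lceil d^{\alpha+\delta}\rceil$ observations, split into $2J+1$ nearly equal batches, where $J$ is a constant depending on $b$ and $\delta$. For each $V$ it searches a grid of mesh $(\mu/d)^{20}$. The grid covers $\rho\in[-1,1]$, and the intercepts and coefficients of $k_1,k_2$ in an orthonormal basis of $V$, up to absolute value $d^3/\mu^2$.

*Step* 1. Start with a list containing only $V=\{0\}$.

*Step* 2. Take two new batches. For every listed $V$, grid point and weight, compute a leading left singular vector $v$ of each of $\hat T_1$, $\hat T_2$, $\hat T_3\hat T_3'^{\rm T}$ and $\hat T_4$. Add each $V+\mathrm{span}(v)$ to the list. Perform this step $J$ times.

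*Step* 3. Among the candidate rules for all listed subspaces and grid points, return one with the fewest errors on the last batch.

All subspaces have dimension at most $J$, so the running time is polynomial in $d$. In the product case with $b\geq1/2$, we instead return any quadratic that separates the training data, found by linear programming.

## 3. Least favourable examples

We describe three subcluster structures in orthonormal coordinates $(t_1,t_2)$ on $U$. Let $\mu_0\leq10^{-4}$, $\gamma=4\mu$, and $d$ be large. In each example the classes are equally likely.

*Example* 1. Twisted clusters with rare outliers. Let $R=\max\{2,(d\mu^2)^{1/6}\}$ and $p=(1-\gamma^2)/(R^2-\gamma^2)\leq R^{-2}$. The pair $(|t_1|,|t_2|)$ equals $(R,\gamma)$ or $(\gamma,R)$ with probability $p$ each, and $(\gamma,\gamma)$ otherwise. The signs are independent and uniform, and $y=\mathrm{sign}(t_1t_2)$. The outliers make the covariance equal to the identity.

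*Example* 2. A narrow wedge, for $b\leq3/8$. Let

$$\theta^2=\max(64\gamma,\ \mu^{2/5}d^{-1/10}),\qquad \beta=\gamma+(1-\theta^2)^{1/2},\qquad p=\frac{8\gamma\beta}{(2-\beta-\gamma)^2}.$$

Then $\theta\leq1/4$, $p\leq9\gamma$, and $a^2=(1-4p/\theta^2)/(1-p)$ lies in $(0,1]$. Take $f_1,f_2=(\beta+\theta t_2\pm t_1)/(1+\theta^2)^{1/2}$, and give $t_1$ an independent uniform sign.

In the positive class, $t_2=\pm1$ with equal probability and $|t_1|=\beta-\gamma+\theta t_2$. In the negative class, $t_2=\pm a$ with probability $(1-p)/2$ each and $t_2=\pm2/\theta$ with probability $p/2$ each. There $|t_1|=\beta+\gamma+\theta t_2$, except that $t_1=0$ when $t_2=-2/\theta$. This last subcluster lies behind the apex of the wedge and exactly cancels the difference between the class covariances.

*Example* 3. A slab, for $b>3/8$. Let $t_1=\pm(1-y\gamma)$ and $t_2=\pm1$ with independent uniform signs, and $f_1,f_2=1\pm t_1$.

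Discrete signals can be found by lattice reduction (Zadik et al., 2022). In every example we therefore replace $t$ by $(1-\mu^2)^{1/2}t+\mu e$, where $e$ is independent and uniform on $[-3^{1/2},3^{1/2}]^2$. Each $f_j$ becomes $(1-\mu^2)^{1/2}f_j$, up to an error of at most $6^{1/2}\mu+2\mu^2$. Initially $|f_j|\geq3{\cdot}8\mu$, so the labels are unchanged and Assumptions 1–3 hold.

## 4. High-dimensional asymptotics

### 4·1. *Breakdown criterion*

Let $d\to\infty$. To embed an example in $\mathbb R^d$, draw the two axes of $U$ independently and uniformly from the unit spheres of two disjoint blocks of $\lfloor d/2\rfloor$ coordinates. Let $E_1$ denote expectation for $N$ observations generated in this way. Let $E_0$ refer to $N$ standard normal vectors with independent uniform labels.

We say that the example is *invisible to degree $D$ at sample size $N$* if

$$\sup_F\frac{|E_1F-E_0F|}{\{\mathrm{var}_0(F)\}^{1/2}}\to0,$$

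where $F$ ranges over nonconstant polynomials of degree at most $D$ in the whole dataset.

Invisibility to a degree growing as a power of $d$ is standard evidence that no polynomial-time test has power exceeding its level (Hopkins, 2018; Kunisky et al., 2022). This implication is a conjecture about suitably noisy problems, and we do not prove it.

Classification is at least as hard as testing. Suppose that a procedure trained on at most $d^{\alpha-\delta}$ observations has error rate at most $1/2-c$ with probability at least $2/3$, for a fixed $c>0$. Evaluate it on $\lfloor d^{\alpha-\delta}\rfloor$ new observations, and reject the noise hypothesis if the observed error rate is below $1/2-c/2$. This test has level tending to zero and power at least $2/3-o(1)$.

### 4·2. *Product rule case*

THEOREM 1. *Consider the product case, and let $\alpha=\min\{1+4b,\,4(1+b)/3,\,2\}$. For every $0<\delta\leq1/2$, we have:*

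(i) *if $n\geq d^{\alpha+\delta}$, the error rate of the polynomial-time procedure in § 2·3 converges to zero in probability, uniformly over the distributions satisfying Assumptions 1–3;*

(ii) *if $\mu_0\leq10^{-4}$, Example 1 is invisible to degree $d^{\delta/3}$ at every sample size $N\leq2d^{\alpha-\delta}$.*

Theorem 1 places the breakdown dimension at $\max(n\mu^4,\,n^{3/4}\mu,\,n^{1/2})$, to first order in the exponent. At a fixed margin, nearly $n$ noise variables can be tolerated for every subcluster structure, as the parameter count suggests. This advantage erodes as the margin shrinks. When $\mu\leq d^{-1/2}$ it has disappeared, and the full quadratic method is optimal under the criterion of § 4·1.

### 4·3. *Wedge rule case*

THEOREM 2. *Consider the wedge case, and let $\alpha=\min[3/2+b,\,\max\{(8+2b)/5,\,1+2b\},\,2]$. For every $0<\delta\leq1/2$, we have:*

(i) *if $n\geq d^{\alpha+\delta}$, the error rate of the polynomial-time procedure in § 2·3 converges to zero in probability, uniformly over the distributions satisfying Assumptions 1–3;*

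(ii) *if $\mu_0\leq10^{-4}$, Example 2 for $b\leq3/8$, and Example 3 for $b>3/8$, are invisible to degree $d^{\delta/3}$ at every sample size $N\leq2d^{\alpha-\delta}$.*

At a fixed small margin, the wedge rule breaks down near $d=n^{2/3}$, although it has the same number of parameters as the product rule. This gives a computational reason for multiplying the two functions. The order reverses for $2/7<b<1/2$. Theorem 2 also shows that $d^{2+\delta}$ observations suffice at every inverse-polynomial margin, even though wedge data need not be separable by any quadratic.

## Appendix

### A·1. *Notation*

Constants $c,C>0$, and those implicit in $\lesssim$, depend only on $b,B,\mu_0,\delta$ unless stated otherwise. The notation $\tilde O$ also hides powers of $\log d$. All estimates are uniform over the distributions considered. In §§ A·1–A·4, $n\asymp d^{\alpha+\delta}$ denotes the batch size.

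Fix $V$ with $\dim V\leq J$. Let $W=QU$, and let $s_1\geq s_2$ be the singular values of $Q$ restricted to $U$. Write $r=\zeta+g$ with $\zeta=P_Wx$. The vector $g$ is standard normal on $(U+V)^\perp$ and independent of $(P_Vx,\zeta,y)$. Moreover, $\zeta$ is $P_Wt$ plus a normal vector of covariance at most $P_W$. Assumption 2 therefore gives

$$E\|\zeta\|^2\lesssim1,\qquad E\|\zeta\|^4\lesssim d^{1/2},\qquad E\|\zeta\|^6\lesssim d. \tag{A1}$$

We may assume that $|\beta_j|\leq d^{1/4}+1$, since truncating a larger intercept preserves both sign and margin.

Suppose that $s_1\geq\mu/d$, and choose a unit vector $e_1\in U$ with $\|Qe_1\|=s_1$. Replace $w_j$ by whichever of $w_j\pm\mu e_1/(2d^{1/4})$ has the longer image under $Q$. The signs of the $f_j$ are unchanged, $|f_j|\geq\mu/2$, and $\sigma_j=\|Qw_j\|$ lies in $[\mu^2/d^2,2]$. Define

$$u_j=Qw_j/\sigma_j\in W,\qquad \xi_j=u_j^{\rm T}x,\qquad k_j=(w_j^{\rm T}P_Vx+\beta_j)/\sigma_j,\qquad \rho=u_1^{\rm T}u_2 .$$

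We call $(k_1,k_2,\rho)$ the *true parameters* for $V$. They lie within the range of the grid, and $\theta=\|u_1+u_2\|$. With $\mu'=\mu/4$,

$$\xi_j+k_j=f_j/\sigma_j,\qquad |\xi_j+k_j|\geq\mu'. \tag{A2}$$

The corresponding weights are Lipschitz in $P_Vx$, with constant $L\lesssim d^4/\mu^3$.

Rounding to the grid is harmless on the event $\|x\|\leq2d^{1/2}$, which fails with exponentially small probability. On this event, rounding changes the weights by at most $d^{-15}$, and hence the matrices in Step 2 by $O(d^{-10})$. Also, whenever a rounded version of Rules 1–3 errs, one of the associated true soft indicators equals one.

Call $V$ *quiet* if every weight formed from the true parameters satisfies

$$\|T_1\|\leq\nu,\qquad \|T_2\|\leq\nu,\qquad \|T_4\|\leq\Lambda,$$

and, in the wedge case, $\|T_3\|\leq\Delta$. We show that a quiet subspace supplies an accurate rule, and that any other subspace can be improved.

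### A·2. *Quiet subspaces*

Let $V$ be quiet. For a unit vector $u\in W$, integrating out $g$ gives

$$u^{\rm T}T_4(\psi)u=E\big[\psi(\|\zeta\|^2-\dim W-4)\{(u^{\rm T}x)^2-1\}\big]-2E\psi. \tag{A3}$$

Taking $\psi=1$ and summing over an orthonormal basis of $W$, we obtain

$$E\|\zeta\|^4\lesssim1+\Lambda\leq2d^{1-\alpha/2}. \tag{A4}$$

Let $P$ be a polynomial in $(\xi_1,\xi_2)$ whose coefficients may depend on $k$. Write $\bar P$ for its mean when $k$ is held fixed and $(\xi_1,\xi_2)$ is replaced by a standard normal pair with correlation $\rho$.

For every polynomial used below, $P-\bar P$ is a combination of the terms $\xi_j$, $\xi_i\xi_j-u_i^{\rm T}u_j$ and $\xi_j^3-3\xi_j$. These are contractions of $H_1$, $H_2$ and $H_3$. On the support of the relevant $\omega$, the coefficients are bounded linear combinations of the multipliers in § 2·2. Consequently,

$$|E\{\omega(P-\bar P)\}|\leq C\nu+\begin{cases}0,&P\text{ quadratic},\\ \Delta,&P\text{ with cubic part }\xi_j^3,\\ 3\theta\Delta,&P\text{ with cubic part }\xi_1^3+\xi_2^3.\end{cases} \tag{A5}$$

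The last case follows by writing $u_1^{\otimes3}-(-u_2)^{\otimes3}$ as a telescoping sum of three products, each with one factor $u_1+u_2$.

LEMMA A1. *In the product case with $b<1/2$, if $V$ is quiet, the soft indicators of $\mathcal E_+$ and $\mathcal E_-$ have expectation $o(1)$.*

*Proof.* Let $\omega$ be their sum, and put $F_j=p_j(\xi_j+k_j)$. Then $yF_1F_2=|F_1F_2|$, and the normal mean of $F_1F_2$ is $p_1p_2(k_1k_2+\rho)$. Applying (A5) in each class gives

$$E(\omega|F_1F_2|)\leq2h+C\nu\lesssim\nu. \tag{A6}$$

Suppose that $E\omega\geq\epsilon$ for a fixed $\epsilon>0$, and let constants depend on $\epsilon$. By (A1), there is a constant $\lambda\in(0,1/4]$ such that the event $\mathcal A=\{\max_j|\xi_j|\leq1/(4\lambda)\}$ has probability at least $1-\epsilon/4$.

By (A2), $|F_j|\geq\mu'p_j$. On $\mathcal A$, $p_j<\lambda$ implies $|F_j|\geq1-\lambda-1/4\geq1/2$. Thus $|F_j|\geq\lambda\mu'$ throughout $\mathcal A$, and

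$$E(\omega|F_1F_2|)\geq c\mu^2. \tag{A7}$$

We claim also that

$$E(\omega|F_1F_2|)\geq c\mu(1+\Lambda)^{-1/2}. \tag{A8}$$

If $E\{\omega;\min(p_1,p_2)<\lambda\}\geq\epsilon/2$, the left side is at least $\epsilon\lambda\mu'/8$, which suffices. Otherwise $E(\omega p_1p_2)\geq\epsilon\lambda^2/2$. The normal mean of $p_2F_1\xi_1$ is $p_1p_2$, so (A5) and Hölder's inequality give

$$c\leq E(\omega p_2F_1\xi_1)\leq\{E(\omega p_2|F_1|)\}^{2/3}\{E(|F_1||\xi_1|^3)\}^{1/3}.$$

Since $|F_1|\leq1+|\xi_1|$, the last expectation is $O(1+\Lambda)$ by (A4). Now (A8) follows from $|F_2|\geq\mu'p_2$.

If $b\leq1/8$, then $\nu=o(\mu^2)$ and (A7) contradicts (A6). If $1/8<b<1/2$, then

$$\nu^2(1+\Lambda)\leq2d^{2-3\alpha/2-\delta/2}=o(\mu^2),$$

and (A8) contradicts (A6). □

LEMMA A2. *In the wedge case, if $V$ is quiet, then for a version of Rule 2 or for Rule 3, all the associated soft indicators have expectation $o(1)$.*

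*Proof.* We use three polynomials. The first is

$$P_0=(\xi_j+a)(\xi_j-1)^2,\qquad \bar P_0=2(a-1).$$

By (A2), it is nonnegative on the positive class wherever $k_j\leq a$. The second is

$$P_+=(\xi_1+k_1-\mu')(\xi_1-k_2)^2+(\xi_2+k_2-\mu')(\xi_2-k_1)^2 .$$

It is nonnegative on the positive class, and

$$\bar P_+=(k_1+k_2)(k_1k_2-1)-\mu'(2+k_1^2+k_2^2).$$

The third, for $a_1,a_2>0$, is

$$P_-=(\xi_1-a_2)^2+(\xi_2-a_1)^2-(a_1+a_2)^2-(\xi_1+\xi_2)^2/2,$$

with $\bar P_-=2(1-a_1a_2)-\theta^2/2$. On the negative class, wherever $k_1\geq a_1$ and $k_2\geq a_2$,

$$P_-\geq2\mu'(a_1+a_2).$$

To see this, suppose by symmetry that $\xi_1+a_1\leq-\mu'$. Then

$$(\xi_1-a_2)^2\geq(\xi_1+a_1)^2+2\mu'(a_1+a_2)+(a_1+a_2)^2,$$

while $(\xi_1+a_1)^2+(\xi_2-a_1)^2\geq(\xi_1+\xi_2)^2/2$.

Below, $\omega$ is the soft indicator of the set under discussion. Since $\alpha\geq3/2$, we have $\Delta=o(1)$. For $\mathcal E_{1j}$, use $P_0$ with $a=9/10$. For $\mathcal E_{2j}$, use $P_-$ with $a_j=19/10$ and $a_{3-j}=4/5$. In both cases $P\geq0$ and $\bar P\leq-1/5$ on the support of $\omega$, so (A5) gives $E\omega=o(1)$.

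If $b<1/2$, then $\alpha\geq1+2b$, so $\nu=o(\mu)$. For such $b$ it remains to treat $\mathcal E_3$ and $\mathcal E_4$, which we do in the first two cases.

*Case* 1: either $b\leq1/6$, or $b<1/2$ and $\theta\geq\Delta\log d$. In the first situation $\Delta^2=o(\mu)$. In both, therefore, $\theta\Delta=o(\theta^2+\mu)$. Take $\tau=1-\theta^2/8$.

For $\mathcal E_3$, we have $\bar P_+\leq-\theta^2/8-\mu'$ on the support of $\omega$. Hence

$$(\theta^2/8+\mu')E\omega\leq C\nu+3\theta\Delta=o(\theta^2+\mu).$$

For $\mathcal E_4$, take $a_j=k_j$. Then $P_-\geq\mu'$ and $\bar P_-\leq4h$ on the support of $\omega$, so $\mu'E\omega\leq4h+C\nu=o(\mu)$.

*Case* 2: $1/6<b<1/2$ and $\theta<\Delta\log d$. Take $\tau=-\rho$.

For $\mathcal E_3$, the quadratic $(\xi_1+k_1)(\xi_2+k_2-\mu')$ is nonnegative. Its normal mean is $k_1k_2+\rho-\mu'k_1\leq-\mu'/2$. Thus $\mu'E\omega\lesssim\nu=o(\mu)$.

For $\mathcal E_4$, let $P=(\xi_1+k_1+\mu')(\xi_2+k_2+\mu')$, so that $\bar P\geq\mu'$ on the support of $\omega$. At least one factor is nonpositive, so $P>0$ only if both are negative. In that event $\xi_1+\xi_2<-1$ and $P\leq\xi_1\xi_2$. Hence $P\leq(\xi_1+\xi_2)^4\leq\theta^4\|\zeta\|^4$ throughout the support. By (A4) and (A5),

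$$\mu'E\omega\lesssim\nu+\Delta^4d^{1-\alpha/2}\log^4d=\nu+d^{4-5\alpha/2-\delta}\log^4d=o(\mu),$$

because $\alpha\geq(8+2b)/5$.

*Case* 3: $b\geq1/2$. Here $\alpha=2$ and $\Lambda=o(1)$, and we use Rule 3.

For $\mathcal E_6$, take $a_1=a_2=1+\Delta/2$. Then $P_-\geq0$ and $\bar P_-\leq-2\Delta$, so $E\omega\lesssim\nu/\Delta=o(1)$.

For $\mathcal E_{5j}$, take $a=1+2\Delta$. Then $P_0\geq0$ on the support of $\omega$, and $E(\omega P_0)\lesssim\Delta$ by (A5). Moreover,

$$(\xi_j^2-1)^2\leq2(\xi_j+a)P_0+8\Delta^2(\xi_j-1)^2 .$$

By Assumption 2, $|\xi_j|\leq2d^{1/4}$ except with probability at most $2\exp(-d^{1/2}/2)$. Therefore

$$E\{\omega(\xi_j^2-1)^2\}\lesssim d^{1/4}\Delta+o(1)=\Lambda+o(1)=o(1).$$

Apply (A3) with $u=u_j$ and $\psi=\omega$. The left side is at most $\Lambda$ in absolute value. The first term on the right is $o(1)$, by the Cauchy–Schwarz inequality and (A4). Hence $E\omega=o(1)$. □

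### A·3. *Improving a subspace*

We use two standard facts.

The first is the matrix Bernstein inequality (Tropp, 2012). If $\|Z\|\leq M$ and $\max(\|EZZ^{\rm T}\|,\|EZ^{\rm T}Z\|)\leq\sigma^2$, and the dimensions of $Z$ are polynomial in $d$, then the mean of $n$ independent copies is within $\tilde O(\sigma n^{-1/2}+M/n)$ of $EZ$ with probability $1-o(1)$.

The second is Gaussian hypercontractivity (Janson, 1997). A polynomial $F$ of degree $l$ in normal variables satisfies $(E|F|^q)^{1/q}\leq(q-1)^{l/2}(EF^2)^{1/2}$ for $q\geq2$.

Our bounds on $\|Z\|$ fail with probability smaller than any power of $1/d$, and each fixed moment of $\|Z\|$ is polynomially bounded. Truncating at those bounds therefore has a negligible effect.

LEMMA A3. *For fixed $V$ and $\psi$, with probability $1-o(1)$,*

$$\|\hat T_l-T_l\|=\tilde O\{(d/n)^{1/2}\}\quad(l=1,2),\qquad \|\hat T_4-T_4\|=\tilde O(dn^{-1/2}),$$

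*and, if $n\geq d^{3/2}$,*

$$\|\hat T_3\hat T_3'^{\rm T}-T_3T_3^{\rm T}\|=\tilde O(\|T_3\|d^{3/4}n^{-1/2}+d^{3/2}/n).$$

*Proof.* Outside a negligible event, $|\,\|r\|^2-m|\leq d^{1/2}\log d$. Also $\|Err^{\rm T}\|\lesssim1$. For $l=1,2$, Bernstein's inequality applies with $M,\sigma^2\lesssim d$. For $l=4$, both $M$ and $\sigma$ are multiplied by $O(d^{1/2}\log d)$.

For $l=3$, write $\mathrm{vec}(H_2)=q_0+q_1+q_2$, where $q_0,q_1,q_2$ vectorize $\zeta\zeta^{\rm T}-P_W$, $\zeta g^{\rm T}+g\zeta^{\rm T}$ and $gg^{\rm T}-(Q-P_W)$, respectively. Then

$$H_3=\{rq_0^{\rm T}+\zeta q_1^{\rm T}-K(r)\}+\{\zeta q_2^{\rm T}+g(q_1+q_2)^{\rm T}\},$$

where $K$ is linear and $\|K(r)\|\leq2\|r\|$. Correspondingly, write $\hat T_3-T_3=A+Y$ and $\hat T_3'-T_3=A'+Y'$.

By (A1), $rq_0^{\rm T}+\zeta q_1^{\rm T}$ has expected squared Frobenius norm $O(d^{3/2})$. Markov's inequality and the case $l=1$ give $\|A\|=\tilde O(d^{3/4}n^{-1/2})$.

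Next let $\Pi$ be a fixed orthogonal projection on $\mathbb R^{d^2}$ of rank at most $m_0$, where $m_0\geq d$. We claim that

$$\|Y\Pi\|=\tilde O\{(m_0/n)^{1/2}\}. \tag{A9}$$

For a unit vector $a$, we have $E(a^{\rm T}q_2)^2\leq2$ and $E\{(a^{\rm T}q_1)^2\mid\zeta\}\leq4\|\zeta\|^2$. Thus $\zeta q_2^{\rm T}\Pi$ has expected squared Frobenius norm $O(m_0)$, and Markov's inequality handles this term.

For $Z=\psi g(q_1+q_2)^{\rm T}\Pi$, apply the Cauchy–Schwarz inequality and hypercontractivity conditionally on $\zeta$. They give

$$\|EZ^{\rm T}Z\|\lesssim d,\qquad \|EZZ^{\rm T}\|\lesssim m_0,\qquad M=\tilde O(d^{3/4}m_0^{1/2}).$$

Since $n\geq d^{3/2}$, Bernstein's inequality proves (A9).

Taking $\Pi=I$ gives $\|\hat T_3\|\leq\|T_3\|+\tilde O(dn^{-1/2})$. Finally,

$$\hat T_3\hat T_3'^{\rm T}=\hat T_3Y'^{\rm T}+Y(T_3+A')^{\rm T}+(T_3+A)(T_3+A')^{\rm T}.$$

The row space of $\hat T_3$ has dimension at most $d$ and is independent of $Y'$. The same holds for $T_3+A'$ and $Y$. Applying (A9) with $m_0=d$ to the first two terms completes the proof. □

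Let $s_0=(\mu/d)^{10}$ and $\eta=d^{-\delta/5}$. Let $W_*\subset W$ be spanned by the left singular vectors of $Q|_U$ whose singular values exceed $s_0$.

LEMMA A4. *If $s_1\geq\mu/d$ and $V$ is not quiet, then with probability $1-o(1)$, Step 2 produces a unit vector $v\perp V$ within distance $\eta$ of $W_*$.*

*Proof.* Choose $\psi$ and $l$ that violate quietness. We first show that directions outside $W_*$ contribute almost nothing to $T_l$.

Let $u$ be a unit vector orthogonal to $V$ and $W_*$, so that $\|P_Uu\|\leq s_0$. Direct differentiation shows that

$$H_l^{\rm T}u=(u^{\rm T}x)G_l-\partial_uG_l,$$

where $G_1=1$, $G_2=r$, $G_3=\mathrm{vec}(H_2)$ and $G_4=(\|r\|^2-m-2)r$. The right side is linear in $u$, so split $u=P_Uu+u'$.

The first part contributes $O(s_0d^2)$ to $T_l^{\rm T}u$. Since $u'\perp U$, normal integration by parts shows that the second contributes $E\{(\partial_{u'}\psi)G_l\}$. Now $\|P_Vu'\|=\|P_VP_Uu\|\leq s_0$, so $|\partial_{u'}\psi|\leq Ls_0$. The columns of $T_l$ are orthogonal to $V$, and hence

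$$\|(I-P_{W_*})T_l\|\lesssim(1+L)s_0d^2\lesssim d^{-4}.$$

Let $\hat T$ be the corresponding matrix in Step 2, at the nearest grid point. Let $T$ be $T_l$, or $T_3T_3^{\rm T}$ if $l=3$. Lemma A3 and the definitions of $\nu,\Delta,\Lambda$ give $\|\hat T-T\|=\tilde O(d^{-\delta/4})\|T\|$. Since $\|T_l\|\geq\nu\geq1/d$, it follows that $\|(I-P_{W_*})\hat T\|\leq\eta\|\hat T\|$. A leading left singular vector of $\hat T$ therefore has the required properties. □

### A·4. *Proofs of Theorems 1(i) and 2(i)*

In the product case with $b\geq1/2$, a separating quadratic exists. Quadratic rules have Vapnik–Chervonenkis dimension $O(d^2)$, so the claim follows from Blumer et al. (1989).

In all other cases, start from $V=\{0\}$. As long as $s_1\geq\mu/d$ and $V$ is not quiet, pass to $V+\mathrm{span}(v)$, with $v$ from Lemma A4. Each round uses new batches, so the lemma applies conditionally on the past. The new projection is $Q-vv^{\rm T}$, and neither singular value increases.

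If $s_2>s_0$, then $W_*=W$. The product $s_1s_2$ is multiplied by $(1-\|P_Wv\|^2)^{1/2}\leq\eta$. This can happen only while the product exceeds $s_0^2$.

If $s_2\leq s_0$, then $W_*$ is the leading singular direction. The new value of $s_1$ is at most $\eta s_1+s_0\leq2\eta s_1$. This can happen only while $s_1\geq\mu/d$.

Both $s_0$ and $\mu/d$ are of the order of fixed powers of $d$. The sequence therefore stops within $J=J(b,\delta)$ rounds, with probability $1-o(1)$.

If it stops at a quiet subspace, Lemma A1 or A2 supplies a candidate with error rate $o(1)$. If it stops with $s_1<\mu/d$, take $k_j=w_j^{\rm T}P_Vx+\beta_j$. When $\|x\|\leq2d^{1/2}$, we have $|k_j-f_j|\leq2\mu d^{-1/2}$, so even the rounded scores have the correct signs. One of the first two candidate rules then has error rate $o(1)$.

There are polynomially many candidates, all independent of the last batch. By Hoeffding's inequality, Step 3 selects one whose error rate is within $o(1)$ of the smallest. □

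### A·5. *Proofs of Theorems 1(ii) and 2(ii)*

Let $h_i$ be the orthonormal Hermite polynomials. Define

$$c_{ije}=E\{h_i(t_1)h_j(t_2)y^e\}\quad(e=0,1),\qquad S_l=\sum_{i+j=l}\sum_ec_{ije}^2,\qquad \kappa=E(1+\|t\|)^4 .$$

The following lemma adapts the calculation of Mao & Wein (2021, § 6) to labelled data.

LEMMA A5. *Suppose that $Ey=0$, $S_1=0$, $\|t\|\lesssim d^{1/6}$ and*

$$S_2d^{-1}+S_3d^{-3/2}+\kappa^2d^{-2}\lesssim d^{-\alpha}. \tag{A10}$$

*Then the example is invisible to degree $D=d^{\delta/3}$ at every sample size $N\leq2d^{\alpha-\delta}$.*

*Proof.* Condition on the axes $v=(v_1,v_2)$ of $U$. Expansion in Hermite polynomials shows that $E_1(F\mid v)=E_0(FL_v)$ whenever $\deg F\leq D$, where

$$L_v=\sum\prod_{s=1}^Nc_{i_sj_se_s}\,h_{i_s}(v_1^{\rm T}x_s)\,h_{j_s}(v_2^{\rm T}x_s)\,y_s^{e_s},$$

and the sum is over indices with $\sum_s(i_s+j_s)\leq D$. By the Cauchy–Schwarz inequality, the square of the supremum in § 4·1 is at most $E_{v,v'}E_0(L_vL_{v'})-1$, where $v'$ is an independent copy of $v$.

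We have $E_0\{h_i(v_1^{\rm T}x)h_{i'}(v_1'^{\rm T}x)\}=(v_1^{\rm T}v_1')^i$ if $i=i'$, and zero otherwise. With $d'=\lfloor d/2\rfloor$, the moments of a uniform unit vector satisfy $0\leq E(v_1^{\rm T}v_1')^l\leq(l/d')^{l/2}$. The second block behaves in the same way and is independent of the first. The squared supremum is therefore at most $(1+S)^N-1$, where

$$S=\sum_{2\leq l\leq D}S_l\,(D/d')^{l/2}.$$

The representation $h_i(u)=(i!)^{-1/2}E(u+\mathrm iZ)^i$, with $Z$ standard normal and $\mathrm i^2=-1$, gives $|h_i(u)|\leq\{2(1+|u|)\}^i$. Hence, for $l\geq4$,

$$S_l\leq2(l+1)4^l\kappa^2(Cd^{1/3})^{l-4}.$$

Since $d^{1/3}(D/d')^{1/2}\to0$, the terms with $l\geq4$ sum to $O(\kappa^2D^2/d^2)$. By (A10), $S\lesssim D^2d^{-\alpha}$, so $NS\lesssim d^{-\delta/3}\to0$. □

It remains to verify (A10). The perturbation $e$ in § 3 matches the normal moments up to order three. It therefore multiplies $S_l$ by $(1-\mu^2)^l$ for $l\leq3$, and it changes $\kappa$ by a bounded factor. We may thus compute with the unperturbed examples. In each of them $Ey=0$ and $S_1=0$.

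In Example 1, symmetry gives $S_3=0$. The only nonzero coefficient of order two is $E(yt_1t_2)=E|t_1t_2|\leq\gamma^2+2\gamma/R$. Also $\kappa\lesssim R^2$ and $\|t\|\lesssim d^{1/6}$. The left side of (A10) is at most a constant times

$$\mu^4/d+\mu^2/(R^2d)+R^4/d^2\lesssim\mu^4/d+(\mu/d)^{4/3}+d^{-2}\lesssim d^{-\alpha}.$$

This proves Theorem 1(ii).

In Example 2, both classes have $Et_2^2=1$ and $Et_1t_2=0$. In the positive class, $Et_1^2=(\beta-\gamma)^2+\theta^2=1$. In the negative class,

$$Et_1^2=(\beta+\gamma)^2+\theta^2-\tfrac12p(2-\beta-\gamma)^2=1+4\gamma\beta-4\gamma\beta=1 .$$

Thus $S_2=0$. By symmetry, the only nonzero third moment in either class is $Et_1^2t_2$. It equals $2\theta(\beta-\gamma)$ in the positive class and $2\theta(\beta+\gamma)+8\gamma\beta/\theta$ in the negative class. Since $\gamma\leq\theta^2/64$, we obtain $S_3\lesssim\theta^2$.

Furthermore, $\kappa\lesssim1+\mu/\theta^4$ and $\|t\|\lesssim1/\theta\lesssim d^{1/8}$. For $b\leq3/8$, the left side of (A10) is at most a constant times

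$$\theta^2d^{-3/2}+(1+\mu^2\theta^{-8})d^{-2}\lesssim\mu d^{-3/2}+\mu^{2/5}d^{-8/5}+d^{-2}\lesssim d^{-\alpha}.$$

In Example 3, $S_2\lesssim\mu^2$, $S_3=0$ and $t$ is bounded. The left side of (A10) is $O(\mu^2/d+d^{-2})$, which is $O(d^{-\alpha})$ for $b>3/8$. This proves Theorem 2(ii). □
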